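# THE PRICE OF MARGIN: OPTIMAL LIPSCHITZ BOUNDS FOR INTERIOR-POINT PREDICTORS IN BISECTION PROJECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bisection projection repairs an infeasible neural network (NN) output by moving it toward an interior point (IP), which a second network predicts from the problem input. Its feasibility certificate needs this predictor to have both a large margin to the constraint boundary and a small Lipschitz constant. We ask how far the two requirements are compatible, and answer the question for convex constraints. Consider convex sets in $\mathbb R^n$ that contain a unit ball, have diameter at most $\kappa$, and move at unit speed in the Hausdorff metric. The best Lipschitz constant at margin $c\in(0,1)$ follows a staircase. It is of order $\kappa^{1/k}$ when $c_k<c\le c_{k-1}$, for explicit thresholds $1=c_0>c_1>\dots>c_{n-1}$ with $c_1=1/n$ and $c_{n-1}=2^{1-n}$. It is bounded in $\kappa$ if and only if $c\le2^{1-n}$. The lower bounds hold for polytopes depending on one scalar input. We deduce polynomially tight bounds on the covering radius that the certificate can accept. We also show that the best Minkowski centrality of a Lipschitz selector of convex bodies is exactly $2^{-n}$, whereas the centroid attains $1/(n+1)$.

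## 1 INTRODUCTION

NNs can solve parametric constrained problems quickly, but their outputs may violate the constraints. *Bisection Projection* (BP) (Ano) restores feasibility by searching the segment between the output and an IP. Because the constraint set $\mathcal C_\theta$ depends on the input $\theta$, BP obtains the IP from another network, the IPNN.

The IPNN must itself be feasible on unseen inputs. Theorem 1(i) of (Ano) certifies this when the IPNN is feasible on an $r_c$-covering training set and

$$(C_0+C_1)\,r_c\le C_2. \tag{1}$$

Here $C_0$ is the Lipschitz constant of $\theta\mapsto\partial\mathcal C_\theta$, $C_1$ is that of the IPNN, and $C_2$ is the least distance from a predicted IP to the boundary over the training set. The problem fixes $C_0$, and training is expected to deliver a small $C_1$ together with a large $C_2$.

These two goals can conflict. Two long thin triangles pointing in opposite directions are close as sets, yet their deepest points are far apart. In the plane there is a cheap compromise, since the point halfway along has about half the best margin in both triangles. We show that such a compromise costs another factor of two with each further dimension, and we determine the intermediate trade-offs. Our contributions are as follows:

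▷ In Sec. 4, we introduce *recursive slicing*, a framework that constructs deep and stable IPs. It fixes coordinates in blocks, from the longest scale of the set to the shortest.

▷ In Sec. 5, we prove matching upper and lower bounds. They give the optimal order of the Lipschitz constant in $\kappa$ for every dimension and every margin in $(0,1)$, including the thresholds themselves. We then derive the consequences for (1).

▷ In Sec. 6, we illustrate the trade-off in low dimensions.

We know of no earlier work that identifies these thresholds or the exponents $1/k$.

## 2 Related Work

Table 1 compares the classical ways of choosing an IP with ours.

**Feasibility through interior points.** Gauge mappings (TZ22), RAYEN (THH23) and soft-radial projection (SK26) all rely on an IP. Condition (1) was adapted in (Ano) from homeomorphic projection (LCL23). It takes the margin and the Lipschitz constant as given.

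**Classical centers.** The Steiner point has Lipschitz constant $O(\sqrt n)$ in the Hausdorff metric, which is optimal among selectors (PY89). This property underlies its use in convex body chasing (BKL$^+$20). On flat obtuse triangles, however, its margin is a vanishing fraction of the inradius. The centroid is deep by the Minkowski–Radon inequality (Sch14), but it is unstable on thin sets.

**Lipschitz selection.** Barycentric selections can be stabilized by passing to parallel bodies (AC84). Shvartsman (Shv04) used barycentric constructions to obtain a Lipschitz Steiner-type point in Banach spaces. The mere existence of a Lipschitz selector with some dimension-dependent depth is in the spirit of that work, and we do not claim it as new. Fefferman and Shvartsman (FS18) reduce Lipschitz selection in $\mathbb R^n$ to subfamilies of $2^n$ sets, up to a factor depending on $n$. Their principle does not evaluate the constant needed for a prescribed margin. From this literature we borrow separated scales and patching by partitions of unity. Our rule for choosing coordinates adapts the maximal-volume principle of matrix approximation (GT01).

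Table 1: Choosing an IP of a convex body that contains a unit ball and has diameter at most $\kappa$. The dimension $n$ is fixed.

| Selector | Guaranteed margin | Lipschitz constant |
|---|---|---|
| Incenter | $1$ | discontinuous |
| Centroid | $2/(n+1)$ | $\Theta(\kappa)$ |
| Steiner point | tends to $0$ as $\kappa\to\infty$ | $O(1)$ |
| **Slicing, $k$ rounds** | $c_k$ | $O(\kappa^{1/(k+1)})$ |
| **Slicing, scale-free** | $2^{1-n}$ | $O(1)$ |
| **Any selector** | any fixed $c>c_k$ | $\Omega(\kappa^{1/k})$ |

## 3 Setting and Open Issue

Let $n\ge2$ and $\kappa\ge2$. We write $|\cdot|$, $B$ and $\mathrm{d_H}$ for the Euclidean norm, unit ball and Hausdorff distance. Let $\mathcal K_n(\kappa)$ be the class of compact convex sets in $\mathbb R^n$ that contain a translate of $B$ and have diameter at most $\kappa$.

**Assumption 1.** The input domain $\Theta\subset\mathbb R^d$ is compact, every $\mathcal C_\theta$ belongs to $\mathcal K_n(\kappa)$, and $\mathrm{d_H}(\mathcal C_\theta,\mathcal C_{\theta'})\le|\theta-\theta'|$.

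We **remark** that the unit radius and unit speed only fix the units of $x$ and $\theta$. Two convex bodies have the same Hausdorff distance as their boundaries (Sch14, Sec. 1.8), so the last condition says that $C_0\le1$.

The *margin* of $x$ in $K$ is $\mu(x,K)=\operatorname{dist}(x,\mathbb R^n\setminus K)$. It is zero when $x$ is infeasible. We study two worst-case quantities, where families range over Assumption 1 with any $d$:

- $L^*(n,\kappa,c)$ is the supremum over families of $\inf\{\operatorname{Lip}(\psi):\mu(\psi(\theta),\mathcal C_\theta)\ge c\text{ for all }\theta\}$.
- $\rho^*(n,\kappa)$ is the infimum over families of the supremum of those $r_c$ for which some predictor and some $r_c$-covering training set satisfy (1).

Both allow arbitrary predictors, so the obstructions below apply to every architecture and training method.

**Open issue.** Each $\mathcal C_\theta$ has a point of margin $1$, and the Steiner point gives a Lipschitz constant independent of $\kappa$. How much of the first property can be kept together with the second?

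The answer involves the numbers

$$P_k=\max\Big\{\prod_{j=1}^k(n_j+1):\ n_j\in\mathbb Z_{\ge0},\ \sum_{j=1}^kn_j\le n-1\Big\},\qquad c_k=\frac1{P_k},\qquad 0\le k\le n-1. \tag{2}$$

For $k\ge1$, a maximizer has sum $n-1$ and no zero entry. Otherwise some entry is at least $2$, and moving one unit from it to a zero entry increases the product. Hence

$$1=P_0<P_1<\dots<P_{n-1},\qquad P_1=n,\qquad P_{n-1}=2^{n-1}.$$

## 4 The Recursive Slicing Framework

We construct selectors $K\mapsto s(K)$ and use the predictor $\psi(\theta)=s(\mathcal C_\theta)$. Sec. 4.1 describes a slicing step and the depth it loses. Sec. 4.2 makes the step stable, and Sec. 4.3 iterates it.

### 4.1 Central Slices

**Definition 4.1** (Centrality). A subset $Z$ of a compact convex set $S$ is *$a$-central* in $S$ if it meets $az+(1-a)S$ for every $z\in S$. A point $x$ is $a$-central if $\{x\}$ is.

For points, this is Minkowski's measure of symmetry in another normalization. An $a$-central point of $K\in\mathcal K_n(\kappa)$ has margin at least $2a$ (Appendix A).

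We work in $\mathbb R^N$ with $N\in\{n,n+1\}$ and put $M=n+2$. In this section and its proofs, $\|\cdot\|$, $\mathrm d_\infty$ and $\operatorname{diam}$ refer to the $\ell_\infty$ norm, and $Q$ is its unit ball.

For a set $J$ of coordinates, a *$J$-body* is a compact convex set whose affine hull is a translate of the coordinate subspace $\mathbb R^J$. Given a $J$-body $S$ and $I\subseteq J$, let $S_I$ be the projection of $S$ onto $\mathbb R^I$, and let $y_I$ be the centroid of $S_I$. Define the slice

$$S^I=\{x\in S:\ x_I=y_I\},\qquad S^\emptyset=S.$$

It is a $(J\setminus I)$-body, and it is $1/(|I|+1)$-central in $S$ (Appendix A).

### 4.2 Choosing the Coordinates

At a scale $t>0$, we want to fix the coordinates in which $S$ is longer than $t$. Put

$$V_I=\frac{\operatorname{vol}_{|I|}(S_I)}{t^{|I|}},\qquad V_\emptyset=1,\qquad V_{\max}=\max_{I\subseteq J}V_I.$$

Call $I$ *admissible* if $V_I>V_{\max}/2$. We average over the admissible sets with the probability weights

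$$w_I(S)\ \propto\ \big((V_I/V_{\max})^M-2^{-M}\big)_+. \tag{3}$$

An admissible set has a thick projection and short slices.

**Proposition 4.1.** *Let $I$ be admissible for $S$, and let $b=|I|+1$.*

*(i) Every $z\in S-S$ satisfies $\|z\|\le2b(t+\|z_I\|)$. In particular, $\operatorname{diam}S^I\le2bt$.*

*(ii) For each $i\in I$, the body $S_I$ has a chord parallel to $e_i$ of length greater than $t/2$. Moreover, $y_I+\frac t{2b^2}Q_I\subseteq S_I$.*

When $S$ is perturbed, such a slice may move a long way, but its shape changes little.

**Proposition 4.2.** *Let $S,S'$ be $J$-bodies of diameter at most $D$, with $\delta=\mathrm d_\infty(S,S')\le t/(4M^2)$.*

*(i) The weights satisfy $\sum_I|w_I(S)-w_I(S')|\le64M^4\delta/t$.*

*(ii) If $I$ is admissible for both bodies and $b=|I|+1$, there is a vector $v$ such that*

$$\|v\|\le8b^4\delta D/t,\qquad \mathrm d_\infty(S^I,\,S'^I+v)\le b^{12}\delta.$$

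A *center map* is a map $\sigma$, defined on a translation-invariant class of bodies, that commutes with translations and sends each body into its smallest axis-parallel bounding box.

**Proposition 4.3.** *Consider a translation-invariant class of $J$-bodies of diameter at most $D$, where $D\ge t$. For each $I$, let $\sigma_I$ be an $L_I$-Lipschitz center map on the slices $S^I$ for which $I$ is admissible. Then*

$$\sigma(S)=\sum_Iw_I(S)\,\sigma_I(S^I) \tag{4}$$

*is a center map with Lipschitz constant at most $72M^4D/t+\max_I(|I|+1)^{12}L_I$. The maximum is over the sets $I$ that are admissible for some body in the class.*

The large ratio $D/t$ is *added* to the cost of later rounds and does not multiply it. We can therefore split the range of scales $[1,\kappa]$ into several short bands and pay only the ratio of one band.

### 4.3 The Selectors

To keep track of the margin, we lift $K$ to

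$$\hat K=\{(x,\tau)\in\mathbb R^{n+1}:\ 0\le\tau\le1,\ x+\tau B\subseteq K\}.$$

**Algorithm 1** Recursive slicing with $k$ rounds.

**Input:** $K\in\mathcal K_n(\kappa)$ and a target margin $c$, where $c=c_k$ if $k\ge1$ and $c\in(0,1)$ if $k=0$.

1. Set $S=\hat K$, $\Lambda=\kappa^{1/(k+1)}$ and $t_j=2\Lambda^{k+1-j}$.
2. For $j=1,\dots,k$, draw $I_j$ from the weights (3) at scale $t_j$, and replace $S$ by $S^{I_j}$.
3. If at least two coordinates of $x$ remain free, take the Steiner point of $S\cap\{\tau\ge\min_S\tau+c\}$. Otherwise, take the center of the bounding box of $S$.

**Return:** $s_k(K)$, the expectation of the $x$-part of this point.

The expectation is a finite sum, so $s_k$ is deterministic.

The *scale-free* selector $s_\infty$ acts on $J$-bodies in $\mathbb R^n$ and needs no lift. It maps a singleton to its point, and otherwise

$$s_\infty(S)=\sum_Iw_I(S)\,s_\infty(S^I),\qquad\text{with } t=\tfrac12\operatorname{diam}S. \tag{5}$$

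The longest coordinate $i$ has $V_{\{i\}}=2$. Thus $\emptyset$ is not admissible, and the recursion terminates.

## 5 Performance Analysis

We give the guarantees of recursive slicing in Sec. 5.1 and the matching obstruction in Sec. 5.2, and combine them in Sec. 5.3. Lipschitz constants in this section are Euclidean. All proofs are in Appendix B.

### 5.1 Margin and Stability of Recursive Slicing

**Theorem 1.** *There is an absolute constant $A\ge1$ such that the following hold.*

*(i) On $\mathcal K_n(\kappa)$, the selector $s_0$ has margin at least $c$ and Lipschitz constant at most $n^A\kappa/(1-c)$.*

*(ii) On $\mathcal K_n(\kappa)$ and for $1\le k\le n-1$, the selector $s_k$ has margin at least $c_k$ and Lipschitz constant at most $P_k^A\kappa^{1/(k+1)}$.*

*(iii) On the class of all convex bodies in $\mathbb R^n$, the selector $s_\infty$ is $2^{-n}$-central and has Lipschitz constant at most $2^{An}$.*

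None of these bounds depends on the input dimension $d$.

### 5.2 A Lower Bound for Every Predictor

**Theorem 2.** *For each $1\le k\le n-1$ there is a family under Assumption 1, with $\Theta$ an interval, that has the following property. If $\psi_1,\dots,\psi_m$ are $L$-Lipschitz and at every input at least one of them has margin at least $c$, then*

$$c\le m\Big(c_k+160\,n^{3/2}(1+L)\,\kappa^{-1/k}\Big). \tag{6}$$

The family visits $P_k$ simplices, arranged as the leaves of a tree with $k$ separated scales. At each level, a barycentric coordinate is split into several parts. A slow predictor cannot adapt to the part that will matter at the next scale. As a result, its margins over all leaves sum to at most about $1$, much as in Kraft's inequality for prefix codes.

### 5.3 The Optimal Trade-off

**Theorem 3.** *Fix $n\ge2$ and $c\in(0,1)$. Up to factors depending only on $n$ and $c$, for all $\kappa\ge2$,*

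$$L^*(n,\kappa,c)\asymp\begin{cases}\kappa^{1/k}&\text{if }c_k<c\le c_{k-1},\quad 1\le k\le n-1,\\[2pt] 1&\text{if }c\le2^{1-n}.\end{cases}$$

*Moreover, a Lipschitz map assigning an $a$-central point to every convex body in $\mathbb R^n$ exists if and only if $a\le2^{-n}$.*

The constants in Theorems 1 and 2 are good enough to let $n$ vary as well. Put

$$\rho_0=\min_{1\le k\le n-1}\max\{c_k,\ \kappa^{-1/k}\}.$$

**Corollary 5.1.** *For all $\kappa\ge n$,*

$$\rho_0^{\,2A+2}\le\rho^*(n,\kappa)\le161\,n^{3/2}\rho_0.$$

*For $n\le\kappa\le2^n$, the quantity $\log(1/\rho_0)$ lies between $\frac14\sqrt{\log n\log\kappa}$ and $\sqrt{\log n\log\kappa}$. For $\kappa\ge2^{(n-1)^2}$, we have $\rho_0=2^{1-n}$.*

Thus thin convex sets can force the covering radius in (1) to be exponentially small in $n$, although every set contains a unit ball. Conversely, a radius of $2^{-O(n)}$ can always be certified, however elongated the sets are.

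### 5.4 Discussions

**Realization by ReLU networks.** For any $\epsilon>0$, a predictor with margin $c$ and Lipschitz constant $L$ can be replaced by a ReLU network with margin $c-\epsilon$ and constant $L+\epsilon$. Extend the predictor by Kirszbraun's theorem, mollify it, and interpolate it on a fine regular triangulation of a cube containing $\Theta$. The interpolant is a ReLU network (ABMM18).

**Impact of the number of IPs.** A valid IPNN in (Ano) has all of its heads feasible, so the case $m=1$ of (6) applies to each head. Theorem 2 also covers the weaker requirement that just one head be deep at each input. Even then, margin $c$ with a Lipschitz constant independent of $\kappa$ needs at least $c\,2^{n-1}$ heads.

**Improving on the centroid.** The guaranteed margin $2/(n+1)$ of the centroid exceeds $c_1=1/n$, so any selector with that guarantee has Lipschitz constant $\Omega(\kappa)$. Giving up less than half of this margin reduces the constant to $O(\sqrt\kappa)$.

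## 6 Low-Dimensional Examples

Table 2 lists the staircase for $n\le5$.

Table 2: Largest margin that can be guaranteed at a given order of the Lipschitz constant. Order $\kappa$ allows every margin below $1$.

| $n$ | $O(\kappa^{1/2})$ | $O(\kappa^{1/3})$ | $O(\kappa^{1/4})$ | $O(1)$ |
|---|---|---|---|---|
| 2 | 1/2 | 1/2 | 1/2 | 1/2 |
| 3 | 1/3 | 1/4 | 1/4 | 1/4 |
| 4 | 1/4 | 1/6 | 1/8 | 1/8 |
| 5 | 1/5 | 1/9 | 1/12 | 1/16 |

For $n=3$, the hard instances are flat tetrahedra. Each lies over a triangle, with half-thickness about $1$ at one vertex and $0$ at the other two.

If all altitudes of the triangle are of order $\kappa$, a predictor with $L\ll\kappa$ cannot follow the thick vertex. Its best choice is the centroid of the triangle, with margin about $1/3$.

Now let the triangle have length of order $\kappa$ and width of order $\sqrt\kappa$. A predictor with $L\ll\sqrt\kappa$ cannot follow the wide end either. It gives weight $1/2$ to that end and must split this weight between the two vertices there. Its margin is then about $1/4$.

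## 7 Conclusion and Limitation

For convex constraints, we determined the optimal dependence of an IP predictor's Lipschitz constant on $\kappa$ at every margin in $(0,1)$. The exponent takes only the values $1,\frac12,\dots,\frac1{n-1},0$, and it vanishes exactly when the margin is at most $2^{1-n}$.

Several limitations remain. (i) The lower bounds apply to any larger class of sets, but the upper bounds use convexity. (ii) The dependence of the Lipschitz bounds on $n$ is not optimized. We do not know whether centrality $2^{-n}$ is possible with a constant polynomial in $n$. (iii) Our selectors involve volumes of many projections. They show what an IPNN can achieve but give no efficient training method. (iv) Corollary 5.1 concerns the certificate (1), and other ways of verifying an IPNN may need fewer samples.

# Appendices

## A Standard Facts

The first two facts follow from Definition 4.1. The others are classical (Sch14).

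**(F1)** If a convex set $Z$ is $a$-central in $S$ and $Z'$ is $a'$-central in $Z$, then $Z'$ is $aa'$-central in $S$. This follows by substituting one convex combination into the other. Linear maps preserve centrality.

**(F2)** The $a$-central points form the convex set $\bigcap_{z\in S}(az+(1-a)S)$, which grows as $a$ decreases. Every such point $x$ satisfies $x+a(S-S)\subseteq S$. Indeed, given $z,z'\in S$, write $x=az'+(1-a)z''$ with $z''\in S$. Then $x+a(z-z')=az+(1-a)z''\in S$. For $K\in\mathcal K_n(\kappa)$ we have $K-K\supseteq2B$, so an $a$-central point has margin at least $2a$.

**(F3)** (Minkowski–Radon.) A $\nu$-dimensional convex body $Z$ with centroid $0$ satisfies $-Z\subseteq\nu Z$. Equivalently, its centroid is $1/(\nu+1)$-central. Lifting convex combinations from $S_I$ to $S$ shows that $S^I$ is $1/(|I|+1)$-central in $S$. Since $y_I$ is interior to $S_I$, the slice is a $(J\setminus I)$-body.

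**(F4)** For a convex body $Z\subset\mathbb R^b$, the function $\mathcal N(z)=|z|\operatorname{vol}_{b-1}(Z\,|\,z^\perp)$ is a norm, namely the support function of the projection body. If $z\in Z-Z$, then $\mathcal N(z)\le b\operatorname{vol}_bZ$. This is because the Steiner symmetral of $Z$ along $z$ contains a double cone over $Z\,|\,z^\perp$ of total height $|z|$.

**(F5)** The Steiner point of a compact convex set $Z\subset\mathbb R^N$ is $\mathbb E[h_Z(G)G]$, where $h_Z$ is the support function and $G$ is a standard Gaussian vector. It lies in $Z$ and commutes with translations. Since $\mathbb E[\|G\|_1|G_i|]\le N$, it is $N$-Lipschitz in the $\ell_\infty$ metrics.

## B Proof for Main Results

### B.1 Proof for Proposition 4.1

*Proof.* Admissibility gives $V_H<2V_I$ for every $H\subseteq J$.

(i) Only the coordinates $j\in J\setminus I$ need to be bounded. Put $H=I\cup\{j\}$, and let $\mathcal N$ be the norm in (F4) for $S_H$. Then

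$$\mathcal N(e_j)=\operatorname{vol}S_I,\qquad \mathcal N(z_H)\le b\operatorname{vol}S_H\le2bt\operatorname{vol}S_I,$$

and $\mathcal N(e_i)=\operatorname{vol}S_{H\setminus\{i\}}\le2\operatorname{vol}S_I$ for $i\in I$. Apply the triangle inequality to $z_je_j=z_H-\sum_{i\in I}z_ie_i$. It gives

$$|z_j|\le2bt+2\sum_{i\in I}|z_i|\le2b(t+\|z_I\|).$$

(ii) Let $\ell_i$ be the length of the longest chord of $S_I$ parallel to $e_i$. By Fubini's theorem,

$$\operatorname{vol}S_I\le\ell_i\operatorname{vol}S_{I\setminus\{i\}}<(2\ell_i/t)\operatorname{vol}S_I,$$

so $\ell_i>t/2$. The convex set $S_I-S_I$ therefore contains $\pm\frac t2e_i$ for all $i\in I$, and hence it contains $\frac t{2b}Q_I$. By (F2) and (F3), $y_I+\frac1b(S_I-S_I)\subseteq S_I$. □

### B.2 Proof for Proposition 4.2

*Proof.* Assume $\delta>0$. Let $I\ne\emptyset$ be admissible for $S$. Put $b=|I|+1\le M$ and $\epsilon=2b^2\delta/t\le\frac12$. Translate both bodies by the same vector so that $S_I$ has centroid $0$. Proposition 4.1(ii) gives $\delta Q_I\subseteq\epsilon S_I$. Comparing support functions, we obtain

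$$(1-\epsilon)S_I\subseteq S'_I\subseteq(1+\epsilon)S_I. \tag{7}$$

(i) By (7),

$$|\log V_I-\log V'_I|\le2b\epsilon\le\gamma:=4M^3\delta/t.$$

By symmetry, the bound $\gamma$ holds whenever $I$ is admissible for either body, and it is trivial for $I=\emptyset$. Maximizers are admissible, so also $|\log V_{\max}-\log V'_{\max}|\le\gamma$.

Write $u_I=(V_I/V_{\max})^M$, $\tilde w_I=(u_I-2^{-M})_+$ and $W=\sum_I\tilde w_I\ge\frac12$, with primes for $S'$. If $I$ is admissible for either body, then

$$|\tilde w_I-\tilde w'_I|\le2M\gamma\max(u_I,u'_I)\le2M\gamma\,(\tilde w_I+\tilde w'_I+2^{-M}).$$

For all other $I$ the difference is zero. There are at most $2^M$ subsets, so

$$\|\tilde w-\tilde w'\|_1\le2M\gamma(W+W'+1)\le8M\gamma\max(W,W').$$

After normalization, the $\ell_1$ distance is at most $2\|\tilde w-\tilde w'\|_1/\max(W,W')\le16M\gamma$, as claimed.

(ii) For $I=\emptyset$, take $v=0$. Otherwise, let $y'$ be the centroid of $S'_I$. By (7), the part of $S'_I$ outside $(1-\epsilon)S_I$ has relative volume at most

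$$1-\Big(\frac{1-\epsilon}{1+\epsilon}\Big)^{b-1}\le2b\epsilon.$$

This part lies in $2S_I$, and the remaining part has centroid $0$. Hence $y'\in4b\epsilon S_I$, and (F3) gives

$$-y'\in\eta S_I,\qquad\eta:=4b^2\epsilon=8b^4\delta/t.$$

Fix $p\in S$ with $p_I=-y'/\eta$, and fix $o\in S^I$. Set $v=\eta(p-o)$, so that $\|v\|\le\eta D$.

Let $x'\in S'^I$, and choose $x\in S$ with $\|x-x'\|\le\delta$. Then $x_I=y'+e$ with $\|e\|\le\delta$. Since $\|e\|/\epsilon\le t/(2b^2)$, there is $q\in S$ with $q_I=-e/\epsilon$. The convex combination

$$\bar x=\frac{x+\eta p+\epsilon q}{1+\eta+\epsilon}$$

has $\bar x_I=0$, so $\bar x\in S^I$. It satisfies $\bar x-x-v=\eta(o-\bar x)+\epsilon(q-\bar x)$. Proposition 4.1(i) gives $\|o-\bar x\|\le2bt$ and $\|q-\bar x\|\le3bt$. Therefore

$$\|\bar x-x'-v\|\le\delta+16b^5\delta+6b^3\delta\le\beta:=23b^5\delta.$$

This proves $S'^I+v\subseteq S^I+\beta Q$.

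Exchanging the two bodies gives a vector $v'$ with $S^I+v'\subseteq S'^I+\beta Q$. Together the inclusions give $S^I+v+v'\subseteq S^I+2\beta Q$, which forces $\|v+v'\|\le2\beta$. Hence $S^I\subseteq S'^I+v+3\beta Q$. Finally, $3\beta=69b^5\delta\le b^{12}\delta$ because $b\ge2$. □

### B.3 Proof for Proposition 4.3

*Proof.* The weights are translation-invariant and bounding boxes are convex, so $\sigma$ is a center map. Let $\delta=\mathrm d_\infty(S,S')$. Every point of the bounding box of $S$ is within $D+\delta$ of every point of the bounding box of $S'$. If $\delta>t/(4M^2)$, then $D+\delta\le(4M^2D/t+1)\delta$, and the claim follows.

Otherwise, for each $I$, match the mass $\min\{w_I(S),w_I(S')\}$ in the two sums (4). By Proposition 4.2(ii), a matched pair differs by

$$\|\sigma_I(S^I)-\sigma_I(S'^I)\|\le\|\sigma_I(S^I)-\sigma_I(S'^I+v)\|+\|v\|\le b^{12}L_I\delta+8M^4\delta D/t.$$

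By Proposition 4.2(i), the unmatched mass in each sum is at most $32M^4\delta/t$. It moves by at most $D+\delta\le2D$. Adding the two contributions proves the bound. □

### B.4 Proof for Theorem 1

*Proof of (i) and (ii).* We first check that the lift is stable. Let $\delta=\mathrm{d_H}(K,K')$ and $(x,\tau)\in\hat K$. If $\tau\ge\delta$, then $x+\tau B\subseteq K'+\delta B$, so $(x,\tau-\delta)\in\hat K'$. If $\tau<\delta$, choose $x'\in K'$ within $\delta$ of $x$ and use $(x',0)\in\hat K'$. By symmetry, $\mathrm d_\infty(\hat K,\hat K')\le\delta$.

The range of $\tau$ has length at most $1\le t_j/2$. By Proposition 4.1(ii), no admissible set contains the coordinate $\tau$. Since $\hat K$ is closed under lowering $\tau$ to $0$, every slice has $\min\tau=0$.

**Margin.** Fix a possible outcome $I_1,\dots,I_k$, with final slice $S$. Put

$$\Pi=\prod_j(|I_j|+1),\qquad\nu=n-\sum_j|I_j|.$$

By (F1) and (F3), $S$ is $1/\Pi$-central in $\hat K$, and its $x$-projection is $1/\Pi$-central in $K$. There are three cases.

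- Suppose $\nu\ge2$. The lift contains a point with $\tau=1$, so centrality gives $\max_S\tau\ge1/\Pi$. If $k\ge1$, one of the numbers $|I_j|$ can be increased within (2), so $\Pi\le P_k-1$. Thus $\max_S\tau\ge c+g$, where $g=c_k^2$ for $k\ge1$ and $g=1-c$ for $k=0$. The set in step 3 is nonempty, and the $x$-part of each of its points has margin at least $c$.
- Suppose $\nu=1$. Then $\Pi\le P_k$, and the $x$-projection of $S$ is a segment. Step 3 selects its midpoint, which is $1/(2P_k)$-central in $K$. By (F2), its margin is at least $c_k$.
- Suppose $\nu=0$. Decreasing a positive $|I_j|$ by one gives a tuple allowed in (2) and at most halves the product. Hence $\Pi\le2P_k$. The $x$-projection is a single $1/(2P_k)$-central point, with margin at least $c_k$.

The points of margin at least $c$ form a convex set, so the expectation $s_k(K)$ also has margin at least $c$.

**Stability of step 3.** For each sequence $(I_1,\dots,I_j)$, consider the class of all translates of the slices that it can produce. Put $t_0=2\kappa$. By Proposition 4.1(i), these bodies have diameter at most $2Mt_j$. In particular, final slices have diameter at most $4M\Lambda$.

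Step 3 defines a center map on each class of final slices. The center of the bounding box is $1$-Lipschitz.

For the Steiner branch, let $S,S'$ be in the same class, at distance $\delta$. Call $\tau-\min\tau$ the *height* of a point in its body. A point of $S$ of height at least $c$ is within $\delta$ of a point of $S'$ of height at least $c-2\delta$. Move the latter a fraction $\min\{1,2\delta/g\}$ of the way to a point of $S'$ of height at least $c+g$. Its height becomes at least $c$, and it moves by at most $8M\Lambda\delta/g$. By symmetry and (F5), step 3 has Lipschitz constant at most

$$M(1+8M\Lambda/g)\le9M^2\Lambda/g.$$

**Stability of the recursion.** Apply Proposition 4.3 for $j=k,\dots,1$, with $t=t_j$ and $D=2Mt_{j-1}=2M\Lambda t_j$. Each round adds $144M^5\Lambda$ and multiplies the cost of the later rounds by $(|I_j|+1)^{12}$. Every outcome has $\Pi\le2P_k$. Returning to the Euclidean norm, we get

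$$\operatorname{Lip}(s_k)\le\sqrt n\,(2P_k)^{12}\big(144kM^5+9M^2/g\big)\Lambda.$$

For $k=0$ this gives (i). For $k\ge1$ we have $P_k\ge n\ge2$ and $1/g=P_k^2$, which gives (ii). □

*Proof of (iii).* We use induction on $\nu=|J|$. For an admissible $I$ of size $i\ge1$, (F1) and (F3) show that $s_\infty(S^I)$ is $a$-central in $S$ with

$$a=\frac{2^{-(\nu-i)}}{i+1}\ge2^{-\nu}.$$

By (F2), the average (5) is $2^{-\nu}$-central. The same induction shows that $s_\infty$ commutes with translations and positive dilations.

Let $L_\nu$ be the largest $\ell_\infty$ Lipschitz constant of $s_\infty$ on $J$-bodies, over all $J$ with $|J|=\nu$. Then $L_0=1$. Take $J$-bodies $S,S'$ at distance $\delta$, with diameters $D,D'>0$. Dilate $S'$ about $s_\infty(S')$ to a body $S''$ of diameter $D$. Then

$$s_\infty(S'')=s_\infty(S'),\qquad \mathrm d_\infty(S,S'')\le\delta+|D-D'|\le3\delta.$$

Both $S$ and $S''$ use the scale $t=D/2$, so Proposition 4.3 yields

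$$L_\nu\le3\Big(144M^4+\max_{1\le i\le\nu}(i+1)^{12}L_{\nu-i}\Big).$$

Since $3(i+1)^{12}\le2^{14i}$, induction gives $L_\nu\le432M^4(\nu+1)2^{14\nu}$. The Euclidean constant is at most $\sqrt n\,L_n\le2^{An}$ for a suitable absolute $A$. □

### B.5 Proof for Theorem 2

*Proof.* In this proof, put $\Lambda=(\kappa/8)^{1/k}$, so that $\kappa^{1/k}\le8\Lambda$. If $\Lambda<4n^{3/2}$, then $160n^{3/2}\kappa^{-1/k}>1$. A unit ball translated at unit speed then satisfies the claim.

Assume therefore that $\Lambda\ge4n^{3/2}$. Set

$$\epsilon=n^{3/2}/\Lambda\le\tfrac14,\qquad h=1+\epsilon,\qquad R_j=2\Lambda^{k+1-j}\quad(1\le j\le k+1).$$

Take a maximizer $n_1,\dots,n_k\ge1$ in (2). Write $x\in\mathbb R^n$ as $(x^1,\dots,x^k,\xi)$, with $x^j\in\mathbb R^{n_j}$ and $\xi\in\mathbb R$.

**The simplices.** Consider words of length at most $k$ whose $j$-th letter lies in $\{0,\dots,n_j\}$. Call the $P_k$ words of length $k$ *leaves*. Define affine functions $q_v$ by $q_\emptyset=1$ and, for $v$ of length $j-1$,

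$$q_{vi}=x^j_i/R_j\quad(1\le i\le n_j),\qquad q_{v0}=q_v-\sum_{i=1}^{n_j}q_{vi}.$$

By induction, every coefficient in the linear part of $q_{vi}$ has absolute value at most $1/R_j$. Thus

$$\sum_{i=0}^{n_j}q_{vi}=q_v,\qquad|\nabla q_{vi}|\le\sqrt n/R_j. \tag{8}$$

For a leaf $\omega$, let

$$T_\omega=\{x:\ q_{vi}(x)\ge0\text{ for all proper prefixes }v\text{ of }\omega\text{ and all }i,\quad|\xi|\le h\,q_\omega(x)\}.$$

Among the functions $q_{vi}$ in this definition, take the $n-1$ for which $vi$ is not a prefix of $\omega$. Add the two functions $(q_\omega\pm\xi/h)/2$. These $n+1$ functions sum to $1$, span the affine functions on $\mathbb R^n$, and are all nonnegative exactly on $T_\omega$. So $T_\omega$ is a simplex, and they are its barycentric coordinates.

The reciprocal of the inradius of a simplex is the sum of the gradient norms of its barycentric coordinates. By (8), this sum is at most

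$$\frac{n^{3/2}}{R_k}+\frac1h=\frac\epsilon2+\frac1{1+\epsilon}\le1.$$

On $T_\omega$ we have $|x^j|\le R_j$ and $|\xi|\le R_{k+1}=2$. The diameter is therefore at most $4R_1=\kappa$, and $T_\omega\in\mathcal K_n(\kappa)$.

Suppose that $\omega$ and $\omega'$ first differ in position $j$. Take $x\in T_\omega$ and set $x^{j+1},\dots,x^k,\xi$ to zero. The constraints of the first $j$ levels are common to both simplices and remain satisfied. At each later level, $q_{vi}=0$ for $i\ge1$ and $q_{v0}=q_v\ge0$. The new point thus lies in $T_{\omega'}$, and

$$\mathrm{d_H}(T_\omega,T_{\omega'})\le\sum_{l>j}R_l\le2R_{j+1}. \tag{9}$$

**The family.** Put $\theta_\omega=8\sum_j\omega_jR_{j+1}$, and let $\mathcal C_\theta=T_\omega$ on the *plateau* $[\theta_\omega-2,\theta_\omega+2]$. If $\omega,\omega'$ first differ in position $j$, then $\Lambda\ge4n$ gives

$$6R_{j+1}\le|\theta_\omega-\theta_{\omega'}|\le8(n-1)R_{j+1}.$$

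Any two inputs $\vartheta,\vartheta'$ from their respective plateaus therefore satisfy

$$4R_{j+1}\le|\vartheta-\vartheta'|\le8nR_{j+1}. \tag{10}$$

Between consecutive plateaus, interpolate by the Minkowski combinations $(1-s)T_\omega+sT_{\omega'}$, with $s$ affine in $\theta$. These polytopes lie in $\mathcal K_n(\kappa)$. By (9) and (10), they move at speed at most $1$. After the last plateau, append a unit interval on which the last simplex is translated along $e_1$ at unit speed. The family satisfies Assumption 1 with $C_0=1$, and all its sets lie in the slab $|\xi|\le2$.

**Summing the margins.** Let $\psi$ be $L$-Lipschitz. Choose any input $\vartheta_\omega$ in each plateau, and put $p_\omega=\psi(\vartheta_\omega)$. Call $\omega$ *good* if $p_\omega\in T_\omega$. If a word $v$ is a prefix of a good leaf, choose one such leaf $\omega$ and set

$$p_v=p_\omega,\qquad\pi(v)=q_v(p_v).$$

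For all other words, set $\pi(v)=0$.

Let $v$ have length $j-1<k$ and be a prefix of a good leaf. The numbers $q_{vi}(p_v)$ are nonnegative and sum to $\pi(v)$. If $p_{vi}$ is defined, then (10) gives $|p_{vi}-p_v|\le8nLR_{j+1}$. By (8), for every $i$,

$$\pi(vi)\le q_{vi}(p_v)+\eta,\qquad\eta:=8n^{3/2}L/\Lambda.$$

Hence $\sum_i\pi(vi)\le\pi(v)+(n_j+1)\eta$. This also holds when $v$ has no good leaf below it.

Every non-leaf word has at least two children, so there are at most $2P_k$ nonempty words. Summing over the tree and using $\pi(\emptyset)\le1$ gives

$$\sum_\omega\pi(\omega)\le1+2P_k\eta.$$

For a good leaf, the chord of $T_\omega$ through $p_\omega$ in the direction of $\xi$ has length $2h\pi(\omega)$. For any other leaf, the margin is zero. In both cases $\mu(p_\omega,T_\omega)\le h\pi(\omega)$, so

$$\frac1{P_k}\sum_\omega\mu(p_\omega,T_\omega)\le(1+\epsilon)(c_k+2\eta)\le c_k+\frac{20n^{3/2}(1+L)}\Lambda\le c_k+\frac{160n^{3/2}(1+L)}{\kappa^{1/k}}. \tag{11}$$

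Finally, add (11) over $\psi_1,\dots,\psi_m$. At each $\vartheta_\omega$ their margins sum to at least $c$, which proves (6). □

### B.6 Proof for Theorem 3

*Proof.* A unit ball translated at unit speed over a length $T$ forces a Lipschitz constant of at least $(T-2)/T$. Hence $L^*\ge1$.

If $c_k<c\le c_{k-1}$, then Theorem 2 with $m=1$ gives

$$L^*\ge\frac{1+L^*}2\ge\frac{c-c_k}{320\,n^{3/2}}\,\kappa^{1/k}.$$

The matching upper bound is given by $s_{k-1}$ in Theorem 1. If $c\le2^{1-n}$, then $s_\infty$ has margin at least $c$ by (F2), so $L^*\le2^{An}$.

For the last statement, $s_\infty$ handles every $a\le2^{-n}$. A Lipschitz $a$-central selector with $a>2^{-n}$ would give margin $2a>c_{n-1}$ with a constant independent of $\kappa$. This contradicts (6) for $k=n-1$ and $m=1$ as $\kappa\to\infty$. □

### B.7 Proof for Corollary 5.1

*Proof.* **Upper bound.** Fix $k$ and use the family of Appendix B.5, which has $C_0=1$. For the translated ball, (1) gives $r_c\le1<160n^{3/2}\kappa^{-1/k}$.

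For the family of polytopes, (1) gives $r_c\le C_2\le2$, so the training set meets every plateau. Take the inputs $\vartheta_\omega$ in the training set, and apply (11) to any one head. This yields

$$r_c\le\frac{C_2}{1+C_1}\le c_k+160n^{3/2}\kappa^{-1/k}.$$

Minimizing over $k$ proves the upper bound.

**Lower bound.** Let $k$ be the largest index with $c_k\ge\kappa^{-1/k}$. It exists because $\kappa\ge n$. Then $\rho_0\le c_k\le\frac12$.

If $k<n-1$, then also $\rho_0\le\kappa^{-1/(k+1)}$. So $s_k$ has margin at least $\rho_0$ and Lipschitz constant at most $\rho_0^{-A-1}$. If $k=n-1$, then $s_\infty$ has margin at least $\rho_0$ and Lipschitz constant at most $2^{An}\le\rho_0^{-2A}$. In both cases, (1) holds for every $r_c$-covering set with

$$r_c=\frac{\rho_0}{1+\rho_0^{-2A}}\ge\rho_0^{2A+2}.$$

**The size of $\rho_0$.** We have $(n/k)^k\le P_k\le n^k$, where the lower bound comes from taking every $n_j=\lfloor(n-1)/k\rfloor$. Hence

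$$\log(1/\rho_0)=\max_k\min\Big\{\log P_k,\ \frac{\log\kappa}k\Big\}\le\sqrt{\log n\log\kappa}.$$

For $n\le\kappa\le2^n$, choose $k=\lfloor\sqrt{\log\kappa/\log n}\rfloor$, which lies in $[1,\sqrt n]$. Then

$$\log P_k\ge\frac k2\log n\ge\frac14\sqrt{\log n\log\kappa},\qquad\frac{\log\kappa}k\ge\sqrt{\log n\log\kappa}.$$

Finally, $\rho_0\ge c_{n-1}=2^{1-n}$ always holds, and $k=n-1$ gives equality when $\kappa\ge2^{(n-1)^2}$. □
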